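# Sharp Conditioning Bounds for Gaussian Bases from the Independence Quotient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale algorithm of Shekhar and Patra keeps each new Gaussian at distance at least $\gamma$ from the span of those chosen before it. We ask what this guarantees about the smallest singular value of the resulting basis. For $N$ general unit vectors the answer is of order $\gamma^{N-1}$. We prove that for Gaussians of a common width, in any dimension and with $N\le 1/\gamma$, the worst case is $\gamma^{\Theta(\log N)}$. The guarantee extends to every infinitely divisible kernel with positive values. In fixed dimension the worst-case exponent stops growing at order $\log\log(1/\gamma)$, however many functions are chosen. On the line it is asymptotically equal to a harmonic number. Thus no fixed power of $\gamma$ is guaranteed. Finally, we show that the greedy selection rule of the algorithm does better: on $n$ data sites in fixed dimension, the smallest singular value is at least $(\gamma/n)^{1+o(1)}$ for every design, target and scale.

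## 1 Introduction

Sparse kernel models are usually built one function at a time, and their weights are computed by least squares. With Gaussian kernels this computation can be very ill-conditioned [13,20]. A common safeguard is to refuse any function that lies too close to the span of the current basis. It appears as the approximate linear dependence test of online kernel learning [6] and as the pivot tolerance of Cholesky and QR factorizations.

The multiscale method of Shekhar and Patra [16] is organized around this safeguard. They call the distance of a new column from the current span its *independence quotient*. They choose their tolerances so that all quotients are at least $\gamma$, and they interpret this as good conditioning of the basis. However, the quotient compares a column only with its predecessors, and later columns may approximate an earlier one extremely well. Kahan's matrix [12] is the classical example. We therefore ask:

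*How ill-conditioned can a basis of Gaussians be if all its independence quotients are at least $\gamma$?*

The setup is as follows. Let $\psi_x=e^{-|\cdot-x|^2}$, a unit vector in the reproducing kernel Hilbert space $\mathcal H$ of the Gaussian kernel on $\mathbb R^d$. For a set $S$ of $N$ centers, put
$$\sigma(S)=\min_{\|c\|_2=1}\Big\|\sum_{x\in S}c_x\psi_x\Big\|_{\mathcal H}.$$
We look for the smallest value of $\sigma(S)$ when, in some order, each $\psi_x$ is at distance at least $\gamma$ from the span of its predecessors. In [16] distances are measured on the data sites instead of in $\mathcal H$, and we treat both norms. Throughout, $L=\log(1/\gamma)$ and $H_k=1+\frac12+\dots+\frac1k$.

Two classical estimates apply. The first uses the determinant and gives $\sigma\ge\gamma^{N-1}/\sqrt e$ for any unit vectors. Its exponent is attained by the vectors $e_1$ and $\sqrt{1-\gamma^2}\,e_{k-1}+\gamma e_k$, $2\le k\le N$. The second uses the fact that the centers are $\gamma/\sqrt2$-separated, and gives $\sigma\ge\exp(-C_d/\gamma^2)$ [20, Ch. 12]. When columns are chosen by greedy pivoting, the standard bound for triangular matrices loses a factor of order $2^N$ [9].

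Later work controls conditioning under other hypotheses. Honeine [10] bounds Gram eigenvalues in terms of the distance of each atom from the span of *all* the others. Terenin et al. [19] enforce a minimum separation. Wenzel, Santin and Haasdonk [21] prove stability of restricted greedy algorithms for kernels of finite smoothness. For the same kernels, Avesani et al. [1] bound the condition numbers of greedy multiscale methods through the separation of the centers. The relation between pivots and determinants has been used to bound dictionary sizes [18] and approximation errors [5,8]. To our knowledge, the question above has not been studied.

The contributions of this paper are the following.

1. **Arbitrary dimension.** We prove that $\sigma(S)\ge N^{-1/2}(\gamma^6/N^2)^{H_N}$ (Theorem 1). For small $\gamma$ and $2\le N\le1/\gamma$, the worst value of $\log(1/\sigma)$ is $L\log N$ up to absolute constants (Theorem 4).
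2. **Fixed dimension.** The worst value is $L\log\min(N,L)$ up to constants depending on $d$. On the line it is $(1+o(1))\,L\,H_{\min(N-1,\lfloor L\rfloor)}$, uniformly in $N$ (Theorems 2 and 4).
3. **The greedy rule.** The bases produced by the algorithm of [16] have smallest singular value at least $(\gamma/n)^{1+o(1)}$ in fixed dimension, and the exponent of $\gamma$ is optimal (Theorem 3). By item 2, this does not follow from the quotient bound alone.

The proofs use the hierarchy of scales in [16]: the kernel matrix at each scale is the entrywise square of the one at the preceding scale.

## 2 Gaussian approximation spaces

### 2.1 Kernel matrices across scales

For $\tau>0$ let $\psi^\tau_x=e^{-\tau|\cdot-x|^2}$, let $\mathcal H_\tau$ be the associated Hilbert space, and let
$$G_\tau(S)=\big[e^{-\tau|x-y|^2}\big]_{x,y\in S}.$$
We omit $\tau$ when $\tau=1$, so that $\sigma(S)^2=\lambda_{\min}(G(S))$. Constants $C_d$ depend only on $d$ and may change between occurrences. We use three standard facts.

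First, $G_{\tau+\tau'}$ is the entrywise product of $G_\tau$ and $G_{\tau'}$, and all these matrices have unit diagonal. By the inequalities of Schur and Oppenheim [11, Ch. 7],
$$\lambda_{\min}(G_\tau(S))\ \text{ and }\ \det G_\tau(S)\ \text{ are nondecreasing in }\tau\ge0. \tag{1}$$

Second, for $z\in\mathbb C^d$ let $\phi(z)=e^{-|z|^2/2}(z^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N_0^d}\in\ell^2$. Then [2]
$$\langle\phi(z),\phi(w)\rangle=e^{z\cdot\bar w-|z|^2/2-|w|^2/2},\qquad \pi^{-d}\int_{\mathbb C^d}\phi(z)\phi(z)^*\,dz=I. \tag{2}$$
The map $\psi^\tau_x\mapsto\phi(\sqrt{2\tau}\,x)$ identifies $\mathcal H_\tau$ with $\ell^2$ [17]. In particular, $\|x^ke^{-x^2}\|_{\mathcal H}=\sqrt{k!/2^k}$ when $d=1$.

Third, let $e$ be a unit vector and let $w_1,\dots,w_J$ be the Lagrange polynomials of distinct real nodes $\xi_1,\dots,\xi_J$. The $J$-th derivative of $\xi\mapsto\psi_{z+\xi e}$ has norm $\sqrt{(2J)!/J!}$. The remainder formula for polynomial interpolation therefore gives
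$$\Big\|\psi_{z+\xi e}-\sum_{l=1}^Jw_l(\xi)\psi_{z+\xi_le}\Big\|\le\frac{2^J}{\sqrt{J!}}\prod_{l=1}^J|\xi-\xi_l|\le4\prod_{l=1}^J|\xi-\xi_l|. \tag{3}$$

### 2.2 Independent sets of centers

**Definition 1.** A finite set $S\subset\mathbb R^d$ is *$\gamma$-independent*, where $0<\gamma\le1$, if it has an ordering $x_1,\dots,x_N$ such that $\operatorname{dist}_{\mathcal H}(\psi_{x_k},\operatorname{span}\{\psi_{x_j}:j<k\})\ge\gamma$ for all $k$.

Subsets inherit this property. A Gram determinant is the product of the squared successive distances, taken in any order. Hence
$$\det G(A)\ge\gamma^{2(|A|-1)}\qquad\text{for all nonempty }A\subset S. \tag{4}$$
The next lemma is a determinant argument of the kind used in [5].

**Lemma 1.** *Let $A$ be nonempty and $\gamma$-independent. Let $E$ be a subspace of $\mathcal H$, or of its complexification, with $\dim E\le|A|/2$. Then $\operatorname{dist}(\psi_x,E)\ge\gamma^2/2$ for some $x\in A$.*

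*Proof.* Let $k=|A|$ and $r=\lfloor k/2\rfloor$, and let $\varepsilon\le1$ be the largest of the distances. By the Eckart–Young theorem, the $k-r$ smallest eigenvalues of $G(A)$ have sum at most $k\varepsilon^2$. The others have sum at most $k$. The arithmetic-geometric mean inequality gives
$$\gamma^{2k}\le\det G(A)\le\Big(\frac kr\Big)^r\Big(\frac{k\varepsilon^2}{k-r}\Big)^{k-r}\le2^k\varepsilon^k,$$
where the first factor is $1$ if $r=0$. ∎

## 3 Forward-backward selection at one scale

We recall one scale of the algorithm of [16]. There the kernel at scale $s$ is $\exp(-2^s|x-y|^2/T)$, where $T=\operatorname{diam}(X)^2/2$ and $X$ is the set of $n$ data sites. After rescaling $X$ we may take the kernel to be $e^{-|x-y|^2}$. A design of diameter $\sqrt2$ then corresponds to scale $0$.

The candidate columns are $b_x=\psi_x|_X\in\mathbb R^n$ for $x\in X$. Put $\vartheta=\min_x\|b_x\|_2$, so that $1\le\vartheta\le\|b_x\|_2\le\sqrt n$. Let $t\in\mathbb R^n$ be the target at this scale, and let $r$ be its least squares residual on the columns chosen so far. Forward selection picks
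$$x\in\arg\max_{y\in X}\ |r^Tb_y|/\|b_y\|_2 \tag{5}$$
and accepts it if
$$|r^Tb_x|/\|b_x\|_2^2\ge\epsilon_s,\qquad\text{where the tolerance satisfies }\ \epsilon_s\ge\gamma\|t\|_2/\vartheta^2. \tag{6}$$
Otherwise it stops. Backward deletion then removes some columns and recomputes the least squares weights. Theorem 4 of [16] shows that (6) keeps every independence quotient at least $\gamma$. Here the quotient is the Euclidean distance of a column from the span of the earlier ones.

The following lemma connects this setting with Definition 1.

**Lemma 2.** *Let $S=\{x_1,\dots,x_N\}\subset X$ and $B=[b_{x_1},\dots,b_{x_N}]$.*

1. *If all independence quotients of $B$ are at least $\gamma$, then $S$ is $\gamma/\sqrt n$-independent.*
2. *We have $\sigma(S)^2\le\sigma_{\min}(B)\le\sqrt n\,\sigma(S)$, and $\sup_{\mathbb R^d}|\sum_jc_j\psi_{x_j}|\le\|Bc\|_2/\sigma(S)$ for all $c$.*
3. *Suppose that $u=\sum_{y\in X}a_y\psi_y\ne0$ vanishes at $x_1,\dots,x_{k-1}$. Then the $k$-th independence quotient and the $k$-th distance in Definition 1 are both at least $|u(x_k)|/\|a\|_1$.*

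*Proof.* For $f=\sum_jc_j\psi_{x_j}$ we have $\sup|f|\le\|f\|_{\mathcal H}$, and so $\|Bc\|_2\le\sqrt n\|f\|_{\mathcal H}$. Keeping only the rows in $S$ gives
$$\|Bc\|_2\ge\|G(S)c\|_2\ge\sigma(S)\|f\|_{\mathcal H}\ge\sigma(S)^2\|c\|_2.$$
These inequalities prove parts 1 and 2. For part 3, note that $u(x)=a^Tb_x=\langle u,\psi_x\rangle$ for $x\in X$, and that $\|a\|_2$ and $\|u\|_{\mathcal H}$ are at most $\|a\|_1$. ∎

## 4 Conditioning Analysis

We begin with a bound that does not involve the dimension. We then remove its dependence on $N$ in fixed dimension, and finally take the selection rule (5) into account.

### 4.1 Dimension-free analysis

The first step is to carry the determinant bound (4) to the preceding scale.

**Lemma 3.** *For any set $A$ of $k$ points, $\det G_{1/2}(A)\ge k^{-k}(\det G(A))^3$.*

*Proof.* The function $F(\tau)=\det G_\tau(A)$ is entire. For $\operatorname{Re}\tau\ge0$ the entries have modulus at most $1$, so Hadamard's inequality gives $|F(\tau)|\le k^{k/2}$. By (1), $0\le F\le F(1/2)$ on $[0,1/2]$.

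The principal root $\tau(\zeta)=\sqrt{\zeta^2+1/4}$ maps the right half-plane analytically into itself. Its boundary values on the segment $[-i/2,i/2]$ lie in $[0,1/2]$, and $\tau(\sqrt3/2)=1$. Seen from $\sqrt3/2$, this segment subtends the angle $\pi/3$, so its harmonic measure is $1/3$. The two-constants theorem [14, §4.3], applied to $F(\tau(\zeta))$, gives
$$F(1)\le F(1/2)^{1/3}\,(k^{k/2})^{2/3}.$$
Cubing proves the lemma. ∎

Next we show that entrywise squaring turns bounds on principal minors into a bound on the smallest eigenvalue. The recursion on geometric means is modeled on Wilkinson's bound for complete pivoting [22], whose quasi-polynomial order was recently shown to be attained [15]. Viewing a linear relation among points as a bilinear form is an idea from the theory of Cayley–Bacharach sets [7].

**Lemma 4.** *Let $v_1,\dots,v_N$ be real unit vectors and let $0<\delta\le1$. Suppose that, for every $k$, any $k$ of them have Gram determinant at least $\delta^k$. Then for all $c\in\mathbb R^N$, in the operator norm,*
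$$\Big\|\sum_{a=1}^Nc_av_av_a^T\Big\|\ge(\delta/N)^{H_N}\|c\|_\infty.$$

*Proof.* Relabel and normalize so that $1=|c_1|\ge\dots\ge|c_N|$. Put
$$q=\delta/N,\qquad g_k=|c_1\cdots c_k|^{1/k},\qquad M_k=\sum_{a\le k}c_av_av_a^T,\qquad\varepsilon=\|M_N\|.$$
On the span of $v_1,\dots,v_k$, the determinant of $M_k$ is $c_1\cdots c_k$ times the Gram determinant. Hence $\|M_k\|\ge\delta g_k=Nqg_k$.

Suppose that $\varepsilon<q^{H_N}$. We show by induction that $g_k\ge q^{H_k-1}$, which holds for $k=1$. If it holds for some $k<N$, then $\varepsilon<q^{H_k}\le qg_k$, and so
$$Nqg_k\le\|M_k\|\le\varepsilon+(N-k)|c_{k+1}|\le qg_k+(N-1)|c_{k+1}|.$$
Thus $|c_{k+1}|\ge qg_k$, which gives $g_{k+1}\ge q^{1/(k+1)}g_k\ge q^{H_{k+1}-1}$.

At $k=N$ we obtain $\varepsilon\ge Nqg_N\ge q^{H_N}$, a contradiction. ∎

**Theorem 1.** *In any dimension, a $\gamma$-independent set $S$ of $N$ points satisfies*
$$\sigma(S)\ge N^{-1/2}\big(\gamma^6/N^2\big)^{H_N}.$$
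*On any design of $n$ sites, a matrix $B$ of $N$ Gaussian columns with independence quotients at least $\gamma$ satisfies $\sigma_{\min}(B)\ge(\gamma/n)^{12H_N}$.*

*Proof.* Let $v_1,\dots,v_N$ have Gram matrix $G_{1/2}(S)$. By (4) and Lemma 3, they satisfy the hypothesis of Lemma 4 with $\delta=\gamma^6/N$. Since $G(S)$ is the entrywise square of $G_{1/2}(S)$,
$$c^TG(S)c=\Big\|\sum_ac_av_av_a^T\Big\|_F^2\ge(\gamma^6/N^2)^{2H_N}\,\|c\|_2^2/N.$$
This is the first claim. For the second, Lemma 2 and $N\le n$ give
$$\sigma_{\min}(B)\ge n^{-1}(\gamma^6/n^5)^{2H_N}\ge(\gamma/n)^{12H_N}.\qquad∎$$

**Remark 1.** The proof of the first claim uses only that the matrix has positive entries and unit diagonal, and that all its positive entrywise powers are positive semidefinite. It therefore applies to every such *infinitely divisible* matrix [3] whose Cholesky factor, in some order, has diagonal entries at least $\gamma$. Examples come from the kernels $e^{-|x-y|^\beta}$ with $0<\beta\le2$, the kernels $(1+|x-y|^2)^{-\beta}$ with $\beta>0$, and the normalized Cauchy kernel $2\sqrt{xy}/(x+y)$ on $(0,\infty)$.

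### 4.2 Fixed-dimension analysis

In fixed dimension a $\gamma$-independent set has few points in each ball, and it is enough to study these local pieces. We join them with a Gaussian version of the IMS localization formula [4]. From now on, "$L$ large" means $L\ge L_0(d)$.

**Proposition 1.** *Let $S\subset\mathbb R^d$ be $e^{-L}$-independent with $L$ large. Let $4\le m\le L$ and $L\le U\le L^2$. Call $A\subset S$ local if it is nonempty and lies in a ball of radius $\rho=\sqrt{2mU}$.*

1. *Every local set has at most $L^{3d}$ points.*
2. *If $\lambda_{\min}(G_{1+1/m}(A))\ge e^{-2U}$ for every local set $A$, then*
$$\log(1/\sigma(S))\le(1+8/m)\,U+C_d\log L.$$

*Proof.* (1) Let $D=\lceil6L+8\rceil$. For $|x|\le1$, the coordinates of $\phi(\sqrt2x)$ with $|\alpha|\ge D$ have squared norm at most
$$\sum_{j\ge D}2^j/j!\le e^42^{-D}<e^{-4L}/4.$$
There are at most $D^d$ other coordinates. By Lemma 1 and translation invariance, each unit ball contains fewer than $2D^d$ points of $S$. Since $\rho\le\sqrt2L^{3/2}$, a local set has at most $C_d(\rho L)^d\le L^{3d}$ points. Estimating row sums in the same way gives
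$$\|G_\tau(S)\|\le\Lambda:=C_dL^d\qquad(\tau\ge1).$$

(2) Let $\chi_z(x)=(4/\pi m)^{d/4}e^{-2|x-z|^2/m}$. Then $\int\chi_z(x)\chi_z(y)\,dz=e^{-|x-y|^2/m}$. For a unit vector $c\in\mathbb R^S$, put $c_z=(\chi_z(x)c_x)_{x\in S}$. It follows that
$$c^TG_{1+2/m}\,c=\int c_z^TG_{1+1/m}\,c_z\,dz.$$
Write $c_z=c_z'+c_z''$, where $c_z'$ keeps the entries with $|x-z|\le\rho$. Then $\int\|c_z'\|_2^2\,dz=1-\eta$ and $\int\|c_z''\|_2^2\,dz=\eta$, where
$$\eta=\int_{|z|>\rho}\chi_z(0)^2\,dz\le2^{d/2}e^{-2\rho^2/m}=2^{d/2}e^{-4U}.$$
The triangle inequality gives, for $L$ large,
$$\big(c^TG_{1+2/m}\,c\big)^{1/2}\ge e^{-U}\sqrt{1-\eta}-\sqrt{\Lambda\eta}\ge e^{-U}/2.$$

It remains to return to $\tau=1$. We have
$$\tau^{d/2}\,c^TG_\tau c=(4\pi)^{-d/2}\int\Big|\sum_xc_xe^{i\omega\cdot x}\Big|^2e^{-|\omega|^2/4\tau}\,d\omega.$$
By Hölder's inequality, this is a log-convex function of $1/\tau$. With $\theta=4/(m+2)$ we have $1/(1+2/m)=(1-\theta)+\theta/2$. Interpolating between $\tau=1$ and $\tau=2$ gives
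$$e^{-2U}/4\le(c^TGc)^{1-\theta}(2^{d/2}\Lambda)^\theta.$$
The claim follows because $1/(1-\theta)=(m+2)/(m-2)\le1+8/m$. ∎

**Theorem 2.** *Let $S\subset\mathbb R^d$ be a $\gamma$-independent set of $N$ points.*

1. *For $L$ large, $\log(1/\sigma(S))\le40\,d\,L\log L$, whatever the value of $N$.*
2. *If $d=1$, then $\sigma(S)\ge9^{-N}\gamma^{H_{N-1}}$.*
3. *If $d=1$ and $L$ is large, then $\log(1/\sigma(S))\le L\log L+CL(\log L)^{3/4}$, with $C$ absolute.*

*Proof.* (1) Take $m=8$ and $U=19\,dL\log L$. A local set $A$ has at most $L^{3d}$ points, so Theorem 1 gives $\log(1/\sigma(A))\le U$ for $L$ large. By the monotonicity (1), the hypothesis of Proposition 1 holds, and the claim follows.

(2) Fix a point of $S$ and translate it to $x_0=0$. Label the others so that $|x_1|\le\dots\le|x_{N-1}|$, and put $a_j=\log\big(\sqrt j/(7|x_j|)\big)$. By (3) and $j!\ge(j/e)^j$,
$$\operatorname{dist}\big(\psi_{x_j},\operatorname{span}\{\psi_{x_0},\dots,\psi_{x_{j-1}}\}\big)\le\frac{(4|x_j|)^j}{\sqrt{j!}}\le e^{-ja_j}.$$
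Comparing the product of these distances with (4), we get
$$s_k:=\sum_{j\le k}ja_j\le kL\qquad(1\le k\le N-1). \tag{7}$$
Summation by parts now gives
$$\sum_{j\le k}a_j=\frac{s_k}k+\sum_{j<k}\frac{s_j}{j(j+1)}\le LH_k.$$

The function $g(x)=e^{-x^2}\prod_{j\ge1}(1-x/x_j)$ equals $1$ at $x_0$ and vanishes on the rest of $S$. The coefficient of $x^k$ in the product has modulus at most $\binom{N-1}k|x_1\cdots x_k|^{-1}$. Hence
$$\|g\|_{\mathcal H}\le\sum_{k=0}^{N-1}\binom{N-1}k\frac{\sqrt{k!}}{|x_1\cdots x_k|}=\sum_{k=0}^{N-1}\binom{N-1}k7^ke^{a_1+\dots+a_k}\le8^{N-1}\gamma^{-H_{N-1}}.$$
For $f=\sum_jc_j\psi_{x_j}$ we have $c_0=\langle g,f\rangle$. As $x_0$ was arbitrary,
$$\|c\|_2\le\sqrt N\,8^{N-1}\gamma^{-H_{N-1}}\|f\|\le9^N\gamma^{-H_{N-1}}\|f\|.$$

(3) Suppose that $k\ge1$ other points lie within $\sqrt L$ of $x_0$. By (7) and the convexity of $j\log j$,
$$kL\ge\frac12\sum_{j\le k}j\log\frac j{49L}\ge\frac{k(k+1)}4\log\frac{k+1}{98L}.$$
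This forces $k+1\le98eL$. So an interval of length $\sqrt L$ contains at most $270L$ points of $S$.

Take $m=\sqrt{\log L}$ and $U=L\log L+3000L(\log L)^{3/4}$. For $L$ large we have $\rho\le2\sqrt L(\log L)^{3/4}$, so a local set $A$ has at most $N'=1350L(\log L)^{3/4}$ points. Part 2 gives
$$\log(1/\sigma(A))\le L(1+\log N')+N'\log9\le U.$$
The monotonicity (1) and Proposition 1 complete the proof. ∎

### 4.3 Analysis of the greedy rule

So far the order of the centers has been arbitrary. To use (5) we need to compare numerical ranks at different scales, for an arbitrary set of points.

**Lemma 5.** *Let $m\ge1$ be an integer and let $A\subset\mathbb R^d$. Suppose that all $\psi_x^{1/m}$, $x\in A$, are within $\varepsilon$ of a subspace of dimension $r$. Then all $\psi_x$, $x\in A$, are within $\sqrt2\,(2\varepsilon)^{m/2}$ of a complex subspace of dimension at most $4m^dr$.*

*Proof.* Identify both spaces with $\ell^2$ over $\mathbb C$. By (2), the rule $\mathcal J\phi(z)=\phi(z/\sqrt m)^{\otimes m}$ defines an isometry from $\ell^2$ to $(\ell^2)^{\otimes m}$. It sends $\psi_x$ to $(\psi_x^{1/m})^{\otimes m}$.

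Let $P$ be the orthogonal projection onto the given subspace, and let $P_i$ apply $P$ to the $i$-th tensor factor. By (2) and a change of variables,
$$\operatorname{tr}(\mathcal J^*P_i\mathcal J)=\pi^{-d}\int_{\mathbb C^d}\|P\phi(z/\sqrt m)\|^2\,dz=m^dr.$$
Let $\Pi$ be the spectral projection of $\sum_iP_i$ for $[m/2,\infty)$. Since $\Pi\preceq\frac2m\sum_iP_i$, we have $\operatorname{tr}(\mathcal J^*\Pi\mathcal J)\le2m^dr$. The eigenvectors of $\mathcal J^*\Pi\mathcal J$ with eigenvalue above $1/2$ therefore span a space $E$ of dimension at most $4m^dr$.

For $x\in A$ let $p=\|(I-P)\psi_x^{1/m}\|^2\le\varepsilon^2$. Then
$$\tfrac12\operatorname{dist}(\psi_x,E)^2\le\|(I-\Pi)\mathcal J\psi_x\|^2=\sum_{j>m/2}\binom mjp^j(1-p)^{m-j}\le(2\varepsilon)^m.\qquad∎$$

The next proposition isolates what greedy selection provides. The functions that certify independence are also bounded at the later centers.

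**Proposition 2.** *Let $S=\{x_1,\dots,x_N\}\subset\mathbb R^d$, let $\beta_1,\dots,\beta_N\ge1$, and let $L$ be large. Suppose that there are $u_k\in\mathcal H$ with*
$$\|u_k\|\le e^L,\qquad u_k(x_j)=0\ \ (j<k),\qquad u_k(x_k)=\beta_k,\qquad|u_k(x_j)|\le\beta_j\ \ (j>k).$$
*Then $\log(1/\sigma(S))\le L+C_dL^{d/(d+1)}\log^2L$.*

*Proof.* The hypothesis passes to subsets and implies that $S$ is $e^{-L}$-independent. Put $m=\lceil L^{1/(d+1)}\rceil$. By Proposition 1, it suffices to assume $N\le L^{3d}$ and prove that
$$\lambda_{\min}(G_{1+1/m}(S))^{1/2}\ge\exp\big(-L-C_dL^{d/(d+1)}\log^2L\big). \tag{8}$$

The matrix $R=[u_k(x_a)/\beta_a]_{k,a}$ is unit triangular. Its entries have modulus at most $1$ and all its principal minors equal $1$. These two properties survive a simultaneous permutation of rows and columns.

Given $c\ne0$, put $\tilde c_a=\beta_ac_a$. Permute and normalize so that $1=|\tilde c_1|\ge\dots\ge|\tilde c_N|$, and set $\tilde c_a=0$ for $a>N$. Then $\|c\|_2\le\sqrt N$. Let $\varepsilon^2=c^TG_{1+1/m}c$, let $W=G_{1/m}(S)^{1/2}$, and let $Y=\operatorname{diag}(\tilde c)W$. The rows of $W$ are isometric copies of the vectors $\psi^{1/m}_{x_a}$.

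The tensor $\sum_ac_a\psi_{x_a}\otimes\psi_{x_a}^{1/m}$ has norm $\varepsilon$. Contracting its first factor with $u_k$ gives a copy of the $k$-th row of $RY$. Hence $\|RY\|\le\zeta:=\sqrt Ne^L\varepsilon$. Let $R_k$ be the leading $k\times k$ block of $R$, and let $W_k$ and $Y_k$ consist of the first $k$ rows of $W$ and $Y$. Since $\|R\|\le N$ and $\|W\|\le\sqrt N$,
$$\|R_kY_k\|\le\zeta+N^2|\tilde c_{k+1}|. \tag{9}$$

We now bound the same norm from below. Fix $j\le N$, and put $k=\min(2j-1,N)$ and $r=\lceil j/(8m^d)\rceil$. Write $\sigma_r$ for the $r$-th largest singular value. The rows of $W_j$ are within $\sigma_r(W_j)$ of a subspace of dimension $r-1$, and $4m^d(r-1)\le j/2$. Lemmas 5 and 1 give $\sqrt2\,(2\sigma_r(W_j))^{m/2}\ge e^{-2L}/2$. As $m\ge4$, this yields
$$\sigma_r(W_j)\ge\delta:=e^{-4L/m}/4,\qquad\text{and so}\qquad\sigma_r(Y_k)\ge\delta|\tilde c_j|.$$
Suppose that $\tilde c_j\ne0$. Testing $R_k$ on the span of the first $r$ left singular vectors of $Y_k$ shows that $r$ of its singular values are at most $\|R_kY_k\|/(\delta|\tilde c_j|)$. The others are at most $N$. Since $\det R_k=1$ and $k/r\le16m^d$,
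$$\|R_kY_k\|\ge\delta N^{-16m^d}|\tilde c_j|. \tag{10}$$

Put $q=\delta N^{-16m^d-2}/2$. Combining (9) and (10) gives
$$\max(\zeta,|\tilde c_{2j}|)\ge q|\tilde c_j|\qquad(1\le j\le N).$$
Apply this for $j=1,2,4,\dots$. Since $\tilde c_{2j}=0$ once $2j>N$, we obtain $\zeta\ge q^{1+\log_2N}$. Therefore
$$\varepsilon/\|c\|_2\ge e^{-L}q^{1+\log_2N}/N.$$
Finally, $\log N\le3d\log L$ and $\log(1/q)\le C_dL^{d/(d+1)}\log L$. This proves (8). ∎

**Theorem 3.** *Let $B$ be a nonempty basis returned at any scale by the algorithm of [16], on any $n$ sites in $\mathbb R^d$. Let $t$ be the target and $f$ the fitted combination of Gaussians at that scale. Put*
$$M=\max(n/\gamma,3),\qquad\Gamma=\exp\big(C_d(\log M)^{d/(d+1)}(\log\log M)^2\big)=M^{o(1)}.$$
*Then*
$$\sigma_{\min}(B)\ge\frac1{M\Gamma},\qquad\sup_{\mathbb R^d}|f|\le\sqrt{M\Gamma}\,\|t\|_2.$$

*Proof.* Let $x_1,\dots,x_N$ be the centers accepted by forward selection, and let $r_k$ be the residual just before $x_k$ is accepted. Put $\varphi_k=\sum_{y\in X}r_k(y)\psi_y$, so that $\varphi_k(y)=r_k^Tb_y$ for $y\in X$. This function vanishes at $x_1,\dots,x_{k-1}$.

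Let $p_k=|\varphi_k(x_k)|/\|b_{x_k}\|_2$. The test (6) gives $p_k\ge\gamma\|t\|_2/\vartheta$. The rule (5) gives $|\varphi_k(y)|\le p_k\|b_y\|_2$ for all $y\in X$. Consequently
$$\|\varphi_k\|_{\mathcal H}^2=\sum_{y\in X}r_k(y)\varphi_k(y)\le p_k\sqrt n\,\|r_k\|_1\le p_k\,n\|t\|_2.$$
Set $\beta_j=\|b_{x_j}\|_2/\vartheta\ge1$ and $u_k=\pm\varphi_k/(p_k\vartheta)$, with the sign that makes $u_k(x_k)=\beta_k$. Then $|u_k(x_j)|\le\beta_j$ for all $j$, and $\|u_k\|^2\le n/(\gamma\vartheta)\le M$.

Proposition 2, with $L$ replaced by $\max(\frac12\log M,L_0(d))$, gives $\sigma(\{x_1,\dots,x_N\})^2\ge1/(M\Gamma)$. Deleting centers cannot decrease $\sigma$, and a least squares fit has norm at most $\|t\|_2$ on $X$. Both claims now follow from Lemma 2. ∎

**Remark 2.**

1. The bound on $f$ holds at unseen locations and needs no assumption on the design. It gives a worst-case counterpart to the stability under resampling that is observed numerically in [16].
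2. The exponent of $\gamma$ in the bound on $\sigma_{\min}(B)$ is optimal. Take $X=\{0,\xi,\sqrt2\}$ and $t=(1,0,0)^T$ at scale $0$, where $\epsilon_0=\gamma/\vartheta^2$. As $\xi\to0$, the span of any two columns tends to the plane $v_1=v_2$. For small $\xi$ the residual therefore has norm at least $1/2$ until all three columns are chosen, and the ratio in (6) is at least $\lambda_{\min}(G(X))/(6\sqrt3)$. With $\gamma=\lambda_{\min}(G(X))/11$, all three columns are accepted. None is deleted, since [16] allows the squared residual to grow by at most $\vartheta^2\epsilon_0^2<1/4$. Thus $\sigma_{\min}(B)=11\gamma$, with $\gamma\to0$.

## 5 Worst-case Results

We now show that Theorems 1 and 2 are sharp. Each example comes with a design $X\supset S$ of diameter $\sqrt2$, so it is also an example at scale $0$ of [16].

### 5.1 A chain on the line

The $k$-th center is placed just far enough from the first $k$ to remain independent of them.

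**Proposition 3.** *Let $N\ge2$ and $L\ge4N\log(2N)$. There is a $\gamma$-independent set $S\subset\mathbb R$ of $N$ points with*
$$\log(1/\sigma(S))\ge\big(L-3N\log(2N)\big)H_{N-1}-\log4.$$
*Its independence quotients on a design of at most $2N$ sites are also at least $\gamma$.*

*Proof.* Let $\ell=L-3N\log(2N)\ge N$. Put $x_0=0$ and $x_k=e^{-\ell/k}$ for $1\le k<N$. These points lie in $[0,1/e]$. By (3), the distance of $\psi_0$ from the span of the other functions is at most $4x_1\cdots x_{N-1}=4e^{-\ell H_{N-1}}$. This gives the bound on $\sigma(S)$.

For independence, let $h=2\sqrt2/(N-1)$ and add the sites $y_i=ih/2$, $0\le i<N$. Since $\psi_{y_i}(x)=e^{-y_i^2}e^{-x^2}(e^{hx})^i$, the function
$$u_k(x)=e^{-x^2}\prod_{j<k}(e^{hx}-e^{hx_j})$$
is a combination of the $\psi_{y_i}$. As $e^{hx_j}<3$, its coefficients have $\ell^1$ norm at most $e^24^k$.

For $j<k$ we have $1-x_j/x_k\ge1-e^{-\ell/N^2}\ge1/(2N)$. Hence
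$$u_k(x_k)\ge e^{-1}\big(hx_k/2N\big)^k\ge e^{-1}e^{-\ell}N^{-2k}.$$
By part 3 of Lemma 2, both kinds of distance are at least $e^{-3}e^{-\ell}(2N)^{-2k}\ge e^{-\ell}(2N)^{-3N}=\gamma$. ∎

### 5.2 A tree in high dimension

The chain is limited to fewer than $L$ points. To go further, we repeat a similar construction along the branches of a tree and give each center a new coordinate direction.

**Proposition 4.** *Let $\gamma\le e^{-41}$ and $4\le N\le1/\gamma$. There is a $\gamma$-independent set $S\subset\mathbb R^N$ of at most $N$ points with*
$$\sigma(S)\le15\,(2\gamma)^{\log(N/4)/20}.$$
*Its independence quotients on a design of at most $3N$ sites are also at least $\gamma$.*

*Proof.* Put $\ell=\frac12\log\frac1{2\gamma}\ge20$ and $J=\lfloor\ell/4\rfloor\ge\ell/5$. Take the nodes $\xi_l=e^{-\ell(1+1/l)}$, $1\le l\le J$, so that $\xi_1=2\gamma$. Their Lagrange weights at $0$ are $w_l=\prod_{j\ne l}\xi_j/(\xi_j-\xi_l)$.

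We first bound these weights. The ratio of the smaller to the larger of $\xi_j,\xi_l$ is at most $e^{-h|j-l|}$, where $h=\ell/J^2\ge16/\ell$. Comparison with an integral gives $-\sum_{i\ge1}\log(1-e^{-hi})\le\pi^2/(6h)$. Therefore, for $l\ge2$,
$$|w_l|\le e^{\pi^2/(3h)}\prod_{j<l}\frac{\xi_j}{\xi_l}\le e^{\ell/4}e^{-\ell(H_l-1)}\le l^{-\ell/3}. \tag{11}$$
The last step uses $H_l-5/4\ge\frac13\log l$, which holds for $l=2$ and then follows by induction.

Next we build the tree. For a word $v$ in the alphabet $\{2,\dots,J\}$, let $\nu(v)$ be the product of its letters, with $\nu(\emptyset)=1$. Then
$$\sum_v\nu(v)^{-2}\le\frac1{2-\pi^2/6}<3.$$
Put $Q=\sqrt N/2$, so that $1\le Q\le e^\ell$. The set $V=\{v:\nu(v)\le Q\}$ is closed under taking prefixes and has at most $3Q^2\le N-1$ elements. Choose orthonormal vectors $e_v$, $v\in V$, and define
$$z_\emptyset=0,\qquad x_v=z_v+\xi_1e_v,\qquad z_{vl}=z_v+\xi_le_v\qquad(v\in V,\ 2\le l\le J).$$
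Let $S$ consist of $0$, followed by the points $x_v$ in order of increasing word length. Let $X=S\cup\{\pm e_v/\sqrt2:v\in V\}$. We have $|x_v|^2\le(1+\log_2Q)e^{-2\ell}\le1/2$, so $X$ has diameter $\sqrt2$.

Every center that precedes $x_v$ is orthogonal to $e_v$. Hence the function
$$u_v(x)=\psi_{e_v/\sqrt2}(x)-\psi_{-e_v/\sqrt2}(x)=2e^{-|x|^2-1/2}\sinh\big(\sqrt2\,x\cdot e_v\big)$$
vanishes at all those centers, while $u_v(x_v)/2\ge\sqrt2\,\xi_1/e\ge\gamma$. Part 3 of Lemma 2 gives both independence claims.

Finally, by (3), for each $v\in V$,
$$\Big\|\psi_{z_v}-w_1\psi_{x_v}-\sum_{l=2}^Jw_l\psi_{z_{vl}}\Big\|\le4e^{-\ell J}.$$
Start from $\psi_0=\psi_{z_\emptyset}$ and substitute this relation for as long as the words remain in $V$. By (11), each $\psi_{z_v}$ enters with a coefficient of modulus at most $\nu(v)^{-\ell/3}$. The distance of $\psi_0$ from the span of the $\psi_{x_v}$ is therefore at most
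$$\sum_{\nu(v)>Q}\nu(v)^{-\ell/3}+4e^{-\ell J}\sum_{v\in V}\nu(v)^{-\ell/3}\le3Q^{2-\ell/3}+12Q^{-J}\le15\,Q^{-\ell/5}.$$
This is the stated bound. ∎

### 5.3 The worst-case exponents

Let $\mathcal E_d(N,\gamma)$ be the supremum of $\log(1/\sigma(S))$ over all $\gamma$-independent sets of at most $N$ points in $\mathbb R^d$, and let $\mathcal E_\infty=\sup_d\mathcal E_d$.

**Theorem 4.** *Let $N\ge2$ and $L=\log(1/\gamma)$.*

1. *For $\gamma$ below an absolute constant and $N\le1/\gamma$, we have $\mathcal E_\infty(N,\gamma)\asymp L\log N$, with absolute constants.*
2. *For each $d$ and $L$ large, we have $\mathcal E_d(N,\gamma)\asymp L\log\min(N,L)$, with constants depending only on $d$.*
3. *As $\gamma\to0$, uniformly in $N$,*
$$\mathcal E_1(N,\gamma)=(1+o(1))\,L\,H_{\min(N-1,\lfloor L\rfloor)}.$$

*Proof.* We begin with part 3. For $N\le L$ the upper bound follows from part 2 of Theorem 2, because $N/H_{N-1}=o(L)$ uniformly in that range. For $N>L$ it follows from part 3 of that theorem. For the lower bound, apply Proposition 3 with $N'=\min(N,\lfloor L/\log^2L\rfloor)$ points, so that $N'\log(2N')=o(L)$. If $N'<N$, then $H_{N'-1}$ and $H_{\min(N-1,\lfloor L\rfloor)}$ are both $(1+o(1))\log L$.

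In part 2 the lower bound follows from $\mathcal E_d\ge\mathcal E_1$. The upper bound follows from Theorem 1 when $N\le L$, and from part 1 of Theorem 2 when $N>L$.

In part 1, Theorem 1 gives $\mathcal E_\infty\le9LH_N$. The lower bound follows from Proposition 4 when $N\ge16$, and from part 3 when $N<16$. ∎

**Remark 3.**

1. The orders in parts 1 and 2 also hold in the norm of [16]. In both examples $n\le3N$, and Lemma 2 gives $\sigma_{\min}(B)\le\sqrt{3N}\,\sigma(S)$. By the same lemma, the upper bounds on $\log(1/\sigma)$ transfer to $\log(1/\sigma_{\min}(B))$ with a factor $2$ and with $\log(\sqrt n/\gamma)$ in place of $L$.
2. The acceptance test (6) does not exclude these examples. Let $t$ be the sum of the Gram–Schmidt vectors of $B$, so that $\|t\|_2=\sqrt N$. At step $k$, the inner product $r^Tb_{x_k}$ equals the $k$-th independence quotient. Every column therefore passes (6) at scale $0$, with $\gamma/n^2$ in place of $\gamma$. Applied to the chain, this shows that Theorem 3 fails without the maximization (5), even if its exponent is replaced by an arbitrary constant.

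## 6 Conclusion and future work

A lower bound $\gamma$ on the independence quotients controls a Gaussian basis far better than it controls a general one. The exponent $N-1$ drops to order $\log N$ in arbitrary dimension when $N\le1/\gamma$. In fixed dimension it is at most of order $\log\log(1/\gamma)$, and on the line it is asymptotically a harmonic number. These exponents are attained. The bases of Shekhar and Patra have the better exponent $1+o(1)$ because of the way their centers are selected.

All results concern one scale at a time, in exact arithmetic. The constants are not optimized and are too large to serve as numerical tolerances. Three questions remain open. We do not know whether the exact exponent for fixed $N$ is $H_{N-1}$ in every dimension. We also do not know whether the factor $N^{-O(\log N)}$ in Theorem 1 is needed when $\gamma$ is fixed and the dimension grows. Finally, the algorithm imposes no independence between scales, so the conditioning of the full multiscale basis needs a separate analysis.
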